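# Detecting the implicit equalities of a primal-dual feasible linear program: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Phase I method of Cartis and Gould relaxes the nonnegativity bounds of a linear program and its dual, computes a central point of the relaxed problems, and then tightens the bounds. Their main result assumes that the constraint matrix has full row rank and that both problems are feasible. It states that the relaxations vanish in the limit and that the iterates reveal every implicit equality. We deduce this result, under the same assumptions, from two elementary estimates. The first is an orthogonality relation written in the shifted variables, and the second is a compactness argument on a linear subspace. Neither strict complementarity nor any reformulation of the problems is needed, and the proof also shows that the relaxations decrease geometrically. It applies unchanged to inexact centring, provided the linear equations hold exactly and the complementarity products stay between two positive constants.

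## 1 Introduction

### 1.1 Background and aim

A feasible interior point method must start from a point at which every inequality constraint is strict. A feasible problem need not have such a point, because some inequalities may be tight on the whole feasible set. These *implicit equalities* have to be found and removed before the method can be applied.

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider

$$\text{minimize } c^\top x \ \text{ subject to } \ Ax=b,\ x\ge0, \tag{P}$$

$$\text{maximize } b^\top y \ \text{ subject to } \ A^\top y+s=c,\ s\ge0. \tag{D}$$

Algorithm 2 of Cartis and Gould [1] replaces the bounds by $x\ge-\lambda_k$ and $s\ge-\gamma_k$. It computes the point $(x_k,y_k,s_k)$ on the central path of the relaxed problems for a fixed barrier parameter $\mu>0$, and uses this point to reduce the perturbations $\lambda_k$ and $\gamma_k$. Our aim is a short, self-contained proof of its convergence properties.

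### 1.2 The detection theorem

The main result of [1] is Corollary 6.12, which collects Theorems 6.3, 6.7 and 6.11 of that paper. Suppose that (P) and (D) are feasible. Then $(\lambda_k,\gamma_k)\to0$, and the following alternative holds for each $i$.

- If $x^i\ge0$ is an implicit equality, then $x_k^i\to0$ and $s_k^i\to+\infty$.
- Otherwise, $x_k^i$ is eventually bounded below by a positive constant and $s_k^i$ is bounded.

The same holds with $x$ and $s$ interchanged. We prove this in Theorem 3.3 and Corollary 3.4.

### 1.3 The source of the simplification

The proof in [1] passes through nine preliminary results. It classifies the components of the iterates by their eventual signs, invokes the existence of a strictly complementary solution, and reaches a contradiction by means of two successive reformulations of (P) and (D).

We compare the iterate with a feasible point *after shifting both by the current perturbation*. This shows that each shifted variable is at least a fixed fraction of its own perturbation, even at an implicit equality. The update either resets a perturbation to zero or subtracts a fixed fraction of the shifted variable from it, so the perturbations decrease geometrically (Lemma 3.1). A variable that belongs to an implicit equality is at most a constant times the size of the perturbation (Lemma 3.2). It therefore tends to zero, and centrality sends its partner to infinity.

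### 1.4 Finite termination, relative interior points and infeasibility

The other conclusions of [1] about the major iterations follow quickly. When strictly feasible points exist, the algorithm finds one within an explicit number of major iterations (Corollary 4.1). When (P) and (D) are feasible, the iterates yield a point in the relative interior of the feasible set and a central point of the reduced problems (Corollary 4.2). The perturbations have a nonzero limit exactly when (P) or (D) is infeasible (Corollary 4.3).

These statements do not depend on how the central points are computed. We therefore do not revisit the Newton method, Algorithm 1, that [1] uses for this purpose.

### 1.5 Relation to existing literature

The algorithm and the detection theorem are due to Cartis and Gould [1], and theirs is the only earlier proof that we know. Both of our estimates are of familiar types.

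Bounding the components of a central point by orthogonality is a standard device; see Güler and Ye [6] and Wright [10, Lemma 5.13]. It appears in [1, Lemma 6.2] for the unshifted variables. Cartis and Yan [2] apply Wright's lemma to perturbed problems in order to predict optimal active sets. The closest estimate to ours is that of Sremac, Woerdeman and Wolkowicz [9, Lemma 3.8], who compare the analytic centre of a relaxed bounded spectrahedron with a shifted feasible point. Their shift is a multiple of the identity and is sent to zero by construction, whereas here its convergence must be proved. Freund [4] analyses a shifted barrier method, and Freund and Tan [5] obtain geometric progress when following centres under a one-parameter change of the right-hand side.

Lemma 3.2 is a special case of Hoffman's error bound [7], and we prove it directly. Our contribution is the observation that the shifted estimate makes the update rule of [1] contract, so that this error bound finishes the proof.

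### 1.6 Outline and notation

Section 2 describes the algorithm. Section 3 contains the whole proof of the detection theorem, and Section 4 derives its consequences. Section 5 treats inexact centring, and Section 6 concludes.

As in [1], superscripts index components and subscripts index iterations. For an index set $\mathcal J$, we write $z^{\mathcal J}$ for the corresponding subvector of $z$. Inequalities and maxima of vectors are componentwise, $\|\cdot\|$ is the $l_\infty$ norm, and $A_i$ is the $i$th column of $A$.

## 2 The method of controlled perturbations

### 2.1 The primal and dual variables as one vector

Write $z=(x,s)$ and $\delta=(\lambda,\gamma)$, both in $\mathbb R^{2n}$. The *partner* of $j\in\{1,\dots,2n\}$ is the index $j'=j\pm n$ in the same range, so that $x^i$ and $s^i$ are partners. Since $A$ has full row rank, $y$ is determined by $s$ and may be omitted. Let

$$\mathcal A:=\{(x,s):\ Ax=b,\ c-s\in\operatorname{range}A^\top\},\qquad \mathcal F:=\{z\in\mathcal A:\ z\ge0\}.$$

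Thus $\mathcal F\ne\emptyset$ means that both (P) and (D) are feasible. The null space of $A$ is orthogonal to the range of $A^\top$, so

$$(x-\tilde x)^\top(s-\tilde s)=0\quad\text{for all } (x,s),(\tilde x,\tilde s)\in\mathcal A. \tag{2.1}$$

When $\mathcal F\neq\emptyset$, the implicit equalities are indexed by

$$\mathcal E:=\{j:\ z^j=0\text{ for all }z\in\mathcal F\}.$$

For each $j\notin\mathcal E$, some feasible point has $z^j>0$. Averaging such points gives $\hat z=(\hat x,\hat s)$ with

$$\hat z\in\mathcal F,\qquad \hat z^j>0\ \text{ for all } j\notin\mathcal E. \tag{2.2}$$

The points that satisfy (2.2) form the relative interior of $\mathcal F$.

### 2.2 Algorithm 2

Given a perturbation $\delta_k\ge0$, the $k$th iterate is defined by

$$z_k\in\mathcal A,\qquad w_k:=z_k+\delta_k>0,\qquad w_k^jw_k^{j'}=\mu\ \text{ for all } j. \tag{2.3}$$

For a fixed $\zeta\in(0,1)$, the update [1, (5.18)–(5.19)] reads

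$$\delta_{k+1}^j:=\begin{cases}0,&\text{if } z_k^j>0,\\ \delta_k^j-\zeta w_k^j,&\text{if } z_k^j\le0.\end{cases} \tag{2.4}$$

In the second case we have $0<w_k^j\le\delta_k^j$ and $z_k^j+\delta_{k+1}^j=(1-\zeta)w_k^j$. Hence

$$0\le\delta_{k+1}\le\delta_k\qquad\text{and}\qquad z_k+\delta_{k+1}>0. \tag{2.5}$$

In summary, the method is as follows.

> **Algorithm 2** (Cartis and Gould [1]).
>
> Fix $\mu>0$, $\zeta\in(0,1)$ and $\delta_1\ge0$ such that $z+\delta_1>0$ for some $z\in\mathcal A$. For $k=1,2,\dots$:
>
> *Step 1.* Compute $z_k$ from (2.3).
>
> *Step 2.* If $z_k>0$, stop.
>
> *Step 3.* Compute $\delta_{k+1}$ from (2.4).

Step 1 is well defined by the classical existence theorem for the central path [10, Chapter 2]. This says that if $A$ has full row rank and the primal-dual pair has a strictly feasible point, then for each $\mu>0$ exactly one such point has all its complementarity products equal to $\mu$. Apply it to the data $(A,\,b+A\lambda_k,\,c+\gamma_k)$, for which strict feasibility follows from the choice of $\delta_1$ and from (2.5). We make no other use of this theorem.

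In the analysis we disregard Step 2, so that the sequence is always infinite. This changes nothing unless $\mathcal F$ contains a strictly positive point.

## 3 Convergence analysis for Algorithm 2

We need less than (2.3). Call a sequence $(z_k,\delta_k)$, $k\ge1$, *admissible* if $\delta_1\ge0$, the update (2.4) is used, and there are constants $0<\underline\mu\le\overline\mu$ such that

$$z_k\in\mathcal A,\qquad w_k=z_k+\delta_k>0,\qquad \underline\mu\le w_k^jw_k^{j'}\le\overline\mu\quad\text{for all } j,k. \tag{3.1}$$

Relation (2.5) holds for every admissible sequence. Algorithm 2 generates such a sequence with $\underline\mu=\overline\mu=\mu$.

When $\mathcal F\ne\emptyset$, we fix $\hat z$ as in (2.2) and set

$$C:=n\overline\mu+(\hat x+\lambda_1)^\top(\hat s+\gamma_1),\qquad \rho:=\underline\mu/C\in(0,1],\qquad \tau:=1-\zeta\rho\in(0,1).$$

### 3.1 Two estimates

The first lemma shows that the perturbations contract.

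**Lemma 3.1** *Let (P) and (D) be feasible, and let $(z_k,\delta_k)$ be admissible. Then, for all $k\ge1$,*

$$w_k\ge\rho\,(\hat z+\delta_k) \tag{3.2}$$

*and*

$$\hat z+\delta_k\le\max\{\hat z,\ \tau^{k-1}(\hat z+\delta_1)\}. \tag{3.3}$$

**Proof.** Let $u_k:=\hat z+\delta_k\ge0$. Then $w_k-u_k=z_k-\hat z$, and by (2.1) the two halves of this vector are orthogonal. Expanding their inner product and using (3.1) and $\delta_k\le\delta_1$, we obtain

$$\sum_{j=1}^{2n}u_k^jw_k^{j'}=(x_k+\lambda_k)^\top(s_k+\gamma_k)+(\hat x+\lambda_k)^\top(\hat s+\gamma_k)\le C. \tag{3.4}$$

All terms of the sum are nonnegative, so each is at most $C$. Thus $Cw_k^j\ge u_k^jw_k^{j'}w_k^j\ge\underline\mu\,u_k^j$, which is (3.2).

By (2.4) and (3.2), either $u_{k+1}^j=\hat z^j$ or $u_{k+1}^j=u_k^j-\zeta w_k^j\le\tau u_k^j$. Hence $u_{k+1}\le\max\{\hat z,\tau u_k\}$. Since $\tau\hat z\le\hat z$, induction gives (3.3). □

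The second lemma concerns only the polyhedron.

**Lemma 3.2** *Let (P) and (D) be feasible. There is a constant $H>0$ such that*

$$z\in\mathcal A,\quad z\ge-\delta\qquad\Longrightarrow\qquad |z^j|\le H\|\delta\|\ \text{ for all } j\in\mathcal E.$$

**Proof.** The set $V:=\{z^{\mathcal E}:z\in\mathcal A\}$ is affine and contains $\hat z^{\mathcal E}=0$, so it is a linear subspace. We may assume that $V\ne\{0\}$.

Suppose that $z\in\mathcal A$ and $z^{\mathcal E}\ge0$. By (2.2), the point $\hat z+t(z-\hat z)$ lies in $\mathcal F$ for small $t>0$, and the definition of $\mathcal E$ then forces $z^{\mathcal E}=0$. Thus every nonzero $v\in V$ has a negative component. By compactness, the function $\max_{j\in\mathcal E}(-v^j)$ has a positive minimum $1/H$ on the unit sphere of $V$. For $z\in\mathcal A$ with $z\ge-\delta$, scaling gives

$$\|z^{\mathcal E}\|\le H\max_{j\in\mathcal E}(-z^j)\le H\|\delta\|.\qquad\square$$

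### 3.2 Detection of all the implicit equalities

The theorem now follows directly.

**Theorem 3.3** *Let (P) and (D) be feasible, and let $(z_k,\delta_k)$ be admissible. Then:*

*i) $0\le\delta_k\le\tau^{k-1}\delta_1$ for all $k\ge1$, and so $\delta_k\to0$.*

*ii) If $j\in\mathcal E$, then $z_k^j\to0$ and $z_k^{j'}\to+\infty$.*

*iii) If $j\notin\mathcal E$, then $\delta_k^j=0$ and $z_k^j\ge\rho\hat z^j>0$ for all large $k$, and $-\delta_1^{j'}<z_k^{j'}\le C/\hat z^j$ for all $k$.*

**Proof.** i) Subtract $\hat z$ from (3.3) and use $\tau^{k-1}\hat z\le\hat z$.

ii) Lemma 3.2 and part i) give $z_k^j\to0$, and hence $w_k^j\to0$. By (3.1),

$$z_k^{j'}\ge\underline\mu/w_k^j-\delta_1^{j'}\to+\infty.$$

iii) Since $\hat z^j>0$, the $j$th component of the maximum in (3.3) equals $\hat z^j$ for large $k$. Then $\delta_k^j=0$, and (3.2) gives $z_k^j\ge\rho\hat z^j$. Finally, (3.4) gives $\hat z^jw_k^{j'}\le C$, and we always have $-\delta_1<z_k\le w_k$. □

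We restate the result in the form given in [1, Corollary 6.12]. Let $\mathcal E_p,\mathcal E_d\subseteq\{1,\dots,n\}$ index the implicit equalities of (P) and (D), so that $\mathcal E=\mathcal E_p\cup(n+\mathcal E_d)$. Let $\mathcal I_p$ and $\mathcal I_d$ be their complements in $\{1,\dots,n\}$.

**Corollary 3.4** *Suppose that $A$ has full row rank and that (P) and (D) are feasible. For the iterates of Algorithm 2, and more generally for any admissible sequence, we have $(\lambda_k,\gamma_k)\to0$ and*

$$\begin{aligned}
\mathcal E_p&=\{i:\ s_k^i\to\infty\}=\{i:\ x_k^i\to0\},\\
\mathcal E_d&=\{i:\ x_k^i\to\infty\}=\{i:\ s_k^i\to0\},\\
\mathcal I_p&=\{i:\ (s_k^i)\text{ is bounded above}\}=\{i:\ \liminf\nolimits_k x_k^i>0\},\\
\mathcal I_d&=\{i:\ (x_k^i)\text{ is bounded above}\}=\{i:\ \liminf\nolimits_k s_k^i>0\}.
\end{aligned}$$

**Proof.** Apply Theorem 3.3 with $j=i$ and with $j=n+i$. For each of the sequences $(z_k^j)$ and $(z_k^{j'})$, the conclusions of ii) and iii) exclude one another. The implications are therefore equivalences. □

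The phrase "bounded away from zero" in [1] must be read in this asymptotic sense, since an early iterate can have a zero component. For example, $A=(1\ \ 1)$, $b=1$, $c=0$, $\lambda_1=(1,0)$ and $\gamma_1=0$ give $x_1=(0,1)$, although $\mathcal E=\emptyset$.

## 4 Consequences of the detection theorem

### 4.1 Finite termination for strictly feasible problems

If there is a strictly feasible point, then $\mathcal E=\emptyset$, and Theorem 3.3 iii) shows that the test in Step 2 is eventually met. To count the iterations, let $\mathcal N:=\{j:z_1^j\le0\}$. We assume that $\mathcal N\ne\emptyset$, since otherwise the algorithm stops at once.

**Corollary 4.1** *Let $\hat z\in\mathcal F$ be strictly positive, and let $(z_k,\delta_k)$ be admissible. Let $Q$ be any upper bound on all the numbers $z_k^j$, for instance $Q=C/\min_j\hat z^j$. Then $z_k>0$ and $\delta_{k+1}=0$ whenever $k\ge1+\min\{K_1,K_2\}$, where*

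$$K_1:=\frac{C}{\zeta\underline\mu}\max_{j\in\mathcal N}\log\Big(1+\frac{\delta_1^j}{\hat z^j}\Big),\qquad K_2:=\frac{1}{\zeta\underline\mu}\max_{j\in\mathcal N}\delta_1^j\big(Q+\delta_1^{j'}\big).$$

**Proof.** The suggested value of $Q$ comes from Theorem 3.3 iii). Note that $\delta_k^j=0$ implies $z_k^j=w_k^j>0$. If $j\notin\mathcal N$, then $z_1^j>0$ and $\delta_k^j=0$ for $k\ge2$. To prove $z_k>0$, it thus suffices to show that $\delta_k^j=0$ for $j\in\mathcal N$.

For $k\ge1+K_1$, this follows from (3.3) and $\tau\le e^{-\zeta\rho}$. For $k\ge1+K_2$, observe that (3.1) gives $w_l^j\ge\underline\mu/(Q+\delta_1^{j'})$ for all $l$. Each of the first $k-1$ updates therefore sets the $j$th perturbation to zero or lowers it by at least $\zeta\underline\mu/(Q+\delta_1^{j'})$, and so $\delta_k^j=0$.

Finally, $z_k>0$ and (2.4) give $\delta_{k+1}=0$. □

The bound $K_2$ is that of [1, Corollary 6.5]. For the suggested $Q$ we have $K_1\le K_2$, because $\log(1+t)\le t$. As $\delta_{k+1}=0$, one further exact iteration gives a point on the central path of (P) and (D).

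### 4.2 A point in the relative interior, and the reduced problems

Let (P) and (D) be feasible. Lemma 3.2 and Theorem 3.3 give

$$\mathcal E=\{j:\ z_k^j\le\|\delta_k\|^{1/2}\}\quad\text{for all large } k,$$

which is an identification rule of the kind studied by Facchinei, Fischer and Kanzow [3].

By Theorem 3.3 ii), the set $\mathcal E':=\{j':j\in\mathcal E\}$ is disjoint from $\mathcal E$; that is, $\mathcal E_d\subseteq\mathcal I_p$. Let $\mathcal B$ be the set of indices in neither $\mathcal E$ nor $\mathcal E'$. It corresponds to the pairs $(x^i,s^i)$ with $i\in\mathcal I:=\mathcal I_p\cap\mathcal I_d$. The reduced problems of [1, Section 6.2.1.1] are

$$\text{minimize }\sum_{i\in\mathcal I_p}c^ix^i\ \text{ subject to }\ \sum_{i\in\mathcal I_p}A_ix^i=b,\quad x^i\ge0\ \ (i\in\mathcal I), \tag{4.1}$$

$$\text{maximize } b^\top y\ \text{ subject to }\ A_i^\top y=c^i\ \ (i\in\mathcal E_d),\quad A_i^\top y\le c^i\ \ (i\in\mathcal I). \tag{4.2}$$

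Let $\mathcal A_0:=\{z\in\mathcal A:z^{\mathcal E}=0\}$. Setting $x^{\mathcal E_p}=0$ and $s=c-A^\top y$ identifies the feasible pairs of (4.1)–(4.2) with the points $z\in\mathcal A_0$ that satisfy $z^{\mathcal B}\ge0$. The strictly feasible pairs are those with $z^{\mathcal B}>0$.

**Corollary 4.2** *Let (P) and (D) be feasible, and let $(z_k,\delta_k)$ be admissible. Then:*

*i) For all large $k$, the orthogonal projection $\bar z_k$ of $z_k$ onto $\mathcal A_0$ lies in the relative interior of $\mathcal F$.*

*ii) The sequence $(z_k^{\mathcal B})$ is bounded. Each of its limit points has the form $z_*^{\mathcal B}$, where $z_*\in\mathcal A_0$ is strictly feasible for (4.1)–(4.2) and $\underline\mu\le x_*^is_*^i\le\overline\mu$ for $i\in\mathcal I$.*

*iii) If $\underline\mu=\overline\mu=\mu$, then $z_*$ lies on the central path of (4.1)–(4.2), and the whole sequence $(z_k^{\mathcal B})$ converges.*

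**Proof.** i) The vector $z_k-\bar z_k$ is the solution of least Euclidean norm of the consistent linear system $d\in\mathcal A-\hat z$, $d^{\mathcal E}=z_k^{\mathcal E}$. It depends linearly on $z_k^{\mathcal E}$, and so tends to zero. By Theorem 3.3 iii), $\bar z_k$ satisfies (2.2) for large $k$.

ii) By Theorem 3.3 iii), $(z_k^{\mathcal B})$ is bounded and its limit points are positive. They are also limit points of $(\bar z_k^{\mathcal B})$, so they lie in the set $\{z^{\mathcal B}:z\in\mathcal A_0\}$, which is affine and hence closed. The bounds on the products follow from (3.1) and $\delta_k\to0$.

iii) Part ii) now gives the centrality conditions $x_*^is_*^i=\mu$ for $i\in\mathcal I$. Let $z_*,z_\circ\in\mathcal A_0$ correspond to two limit points. In (2.1), the terms with $i\notin\mathcal I$ vanish, which leaves

$$0=(x_*-x_\circ)^\top(s_*-s_\circ)=-\mu\sum_{i\in\mathcal I}\frac{(x_*^i-x_\circ^i)^2}{x_*^ix_\circ^i}.$$

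Hence $z_*^{\mathcal B}=z_\circ^{\mathcal B}$. □

The remaining components of $z_*$, and its multiplier $y_*$, are found by solving linear equations. In [1], $y_*$ is taken to be a limit point of $(y_k)$. This is not possible when $\mathcal E_p\ne\emptyset$, because then $\|c-A^\top y_k\|=\|s_k\|\to\infty$.

### 4.3 Infeasible problems

By (2.5), the limit $\delta_*=(\lambda_*,\gamma_*):=\lim_k\delta_k$ exists whether or not the problems are feasible. The next result contains [1, Corollary 6.13] and its converse.

**Corollary 4.3** *Let $(z_k,\delta_k)$ be admissible. If $\lambda_*=0$, then (P) is feasible, and if $\gamma_*=0$, then (D) is feasible. Both problems are feasible if and only if $\delta_*=0$.*

**Proof.** By (3.1), $b+A\lambda_k=A(x_k+\lambda_k)$ lies in the cone $A\mathbb R^n_+$. Likewise, $c+\gamma_k=A^\top y_k+(s_k+\gamma_k)$ lies in the cone $A^\top\mathbb R^m+\mathbb R^n_+$. Finitely generated cones are closed [8, Theorem 19.1], so letting $k\to\infty$ proves the first assertion. The second follows from the first and Theorem 3.3 i). □

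## 5 Inexact centring

The inexact method of [1, Section 7], Algorithm $2_\epsilon$, keeps the update (2.4) and the conditions $z_k\in\mathcal A$ and $w_k>0$. Only the centrality equations are solved approximately. The tolerance conditions [1, (7.5), (7.6) and (7.10)] give

$$|w_k^jw_k^{j'}-\mu|\le\mu-\mu_0\quad\text{for all } j,k,$$

for a fixed $\mu_0\in(0,\mu)$. The iterates are therefore admissible, with $\underline\mu=\mu_0$ and $\overline\mu=2\mu-\mu_0$. All the results of Sections 3 and 4 apply, apart from Corollary 4.2 iii), which assumes exact centring. In particular, Corollaries 3.4 and 4.1 give Corollary 7.5 and Theorem 7.3 of [1], respectively.

## 6 Conclusions

For a feasible primal-dual pair, the detection theorem of Cartis and Gould rests on two facts. The inequality $z_k+\delta_k\ge\rho(\hat z+\delta_k)$ makes the perturbations contract, and the variables of the implicit equalities are bounded by a multiple of the perturbation. One argument covers the primal and dual variables, problems with and without strictly feasible points, and exact and inexact centring. The constants $\rho$ and $H$ are not known in advance, so the rates obtained here do not by themselves provide a computable stopping test.

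## References

[1] C. Cartis and N. I. M. Gould. Finding a point in the relative interior of a polyhedron. Technical Report RAL-TR-2006-016, Rutherford Appleton Laboratory, 2006.

[2] C. Cartis and Y. Yan. Active-set prediction for interior point methods using controlled perturbations. *Comput. Optim. Appl.*, 63(3):639–684, 2016. arXiv:1404.6770.

[3] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9(1):14–32, 1998.

[4] R. M. Freund. Theoretical efficiency of a shifted-barrier-function algorithm for linear programming. *Linear Algebra Appl.*, 152:19–41, 1991.

[5] R. M. Freund and K.-C. Tan. A method for the parametric center problem, with a strictly monotone polynomial-time algorithm for linear programming. *Math. Oper. Res.*, 16(4):775–801, 1991.

[6] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Programming*, 60:215–228, 1993.

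[7] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49(4):263–265, 1952.

[8] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, 1970.

[9] S. Sremac, H. Woerdeman, and H. Wolkowicz. Complete facial reduction in one step for spectrahedra. arXiv:1710.07410, 2017.

[10] S. J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.
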